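# Worst-case rates for testing homogeneity in analytic mixture models with nuisance parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much harder $q$ common nuisance parameters can make it to tell one population from a mixture in a scalar parameter. The component family is real analytic with nonsingular Fisher information, and the rates are local ones, valid at almost every null point. Suppose that the family spans an infinite-dimensional space for some fixed nuisance value, as it does when finite mixtures are identifiable. Then each nuisance parameter can conceal at most one nonzero cumulant of the mixing distribution. For two equally weighted components the possible detection rates are exactly $N^{-1/4},N^{-1/8},\dots,N^{-1/(4q+4)}$, and compound Poisson families realize all of them. The last rate remains attainable when the weights are unknown but bounded away from zero. Without the span condition, for every $\epsilon>0$ and all large $q$, there are multinomial families whose equal-weight rate is $N^{-1/(2r)}$ with a finite $r\ge q^{2-\epsilon}$. A finite $r$ never exceeds $\binom{2q+2}{q+1}$, and this bound is attained for $q=1$.

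*AMS subject classifications:* Primary 62F03, 62F05; secondary 16S32.
*Keywords and phrases:* Cumulants, detection rate, finite mixtures, singular information.

## 1. Introduction

A mixture of two nearby populations can be mistaken for a single population with a slightly different nuisance parameter. Let $\mathcal M_0=\{f(\cdot|\theta,\eta):\theta\in\Theta,\eta\in\mathcal E\}$ be a family of densities, with $\theta$ scalar and $\eta$ of dimension $q$. On the basis of $N$ independent observations we wish to test $\mathcal M_0$ against

$$(1.1)\qquad \tfrac12 f(z|\theta+\tau,\eta)+\tfrac12 f(z|\theta-\tau,\eta),\qquad \tau>0.$$

Sengupta and Mazumder [16] study this problem for a general family through their projected likelihood contrast. They expand the likelihood to fourth order on the scale $\tau\asymp N^{-1/4}$ and find two regimes. In one the statistic has a nondegenerate null limit. In the other the second-order score vanishes at the null estimate and the statistic tends to zero. The second regime includes the normal family with unknown variance, where a change of variance absorbs the $\tau^2$ term of (1.1). This raises a question about all tests. How many terms can $q$ nuisance parameters absorb, and how small a separation can still be detected?

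Earlier answers either exclude the degeneracy or treat it one family at a time. Chen [3] and Heinrich and Kahn [8] obtain estimation rates under strong identifiability. Tests in normal mixtures are studied by Goffinet et al. [6] and Chen and Chen [2]. With an unknown common variance and known weights, the normal estimation rates are $N^{-1/6}$ for unequal weights and $N^{-1/8}$ for equal weights, up to logarithms (Feller et al. [4]; see also Manole and Ho [13]). For $m$ normal components with unknown weights, Wu and Yang [17] obtain $N^{-1/(4m)}$. Rotnitzky et al. [15] and Ho and Nguyen [9] convert the order of a singularity into a rate once that order has been computed, and Le et al. [11] relate differential equations satisfied by the kernel to failures of identifiability. Closest in spirit is the theorem of Hallin and Ley [7] that singularities of skew-symmetric families never give a rate worse than $N^{-1/8}$. We know of no earlier bound for mixtures that depends only on the number of nuisance parameters.

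In this paper we find the sharp bound of this kind, at almost every null point, for analytic families with nonsingular information whose densities span an infinite-dimensional space as $\theta$ varies. For (1.1) the local rate $N^{-1/(4q+4)}$ is then always attainable, and in some families no test does better. The proof applies to every finitely supported mixing distribution. Its main tool is Gabber's theorem [5] on characteristic varieties, used with a weighting of iterated brackets reminiscent of Rothschild and Stein [14].

The span condition is essential. On finite sample spaces, $q$ nuisance parameters can absorb a number of terms that is nearly quadratic in $q$. Geometrically, the problem is how closely the midpoints of chords can follow a manifold without lying in it. Landsberg [10] studies the corresponding problem for linear spaces in contact with a manifold at a general point.

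Section 2 states the results. Section 3 constructs the families that give the lower bounds. The remaining proofs are in the Appendix.

## 2. Large sample limits of detection

Let $\Theta$ be an open interval and let $\mathcal E\subset\mathbb R^q$ be open and connected. Write $p=(\theta,\eta)$. The densities are taken with respect to a $\sigma$-finite measure and have a common support. We use two assumptions.

**(A1)** For every $p_0$, the map $p\mapsto f(\cdot|p)/f(\cdot|p_0)$ is real analytic near $p_0$ with values in $L^2(f(\cdot|p_0))$, and the Fisher information of $\mathcal M_0$ at $p_0$ is nonsingular.

**(A2)** For at least one $\eta$, the densities $f(\cdot|\theta,\eta)$, $\theta\in\Theta$, span an infinite-dimensional space.

Assumption (A1) covers regular exponential families and their nonsingular analytic submodels. Assumption (A2) holds if finite mixtures in $\theta$ are identifiable for one value of $\eta$ (Yakowitz and Spragins [18]).

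A *shape* is a finitely supported random variable $B$ with mean zero and variance one. The corresponding mixture is

$$(2.1)\qquad g(z|p,\tau,B)=E f(z|\theta+\tau B,\eta).$$

Thus $\tau$ is the standard deviation of the mixing distribution, and $B=\pm1$ gives (1.1). Let $\kappa_n$ be the cumulants of $B$, and let

$$2=n_1(B)<n_2(B)<\cdots$$

be the indices with $\kappa_n\ne0$. There are infinitely many, since $\log Ee^{tB}$ is nonlinear and grows at most linearly.

Fix a null point $p_0$, a set $\mathcal B$ of shapes and a small $\varepsilon>0$. The local testing risk is

$$R_N(\delta)=\inf_\varphi\Big\{\sup E_{f(\cdot|p)}\,\varphi+\sup E_{g(\cdot|p,\tau,B)}(1-\varphi)\Big\}.$$

The infimum is over tests based on $N$ observations. The suprema are over $|p-p_0|\le\varepsilon$, $\delta\le\tau\le\varepsilon$ and $B\in\mathcal B$. A sequence $\delta_N$ is *attainable* at $p_0$ if, for all small $\varepsilon$,

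$$\lim_{C\to\infty}\limsup_N R_N(C\delta_N)=0.$$

It is the *detection rate* if also $\lim_{c\downarrow0}\liminf_N R_N(c\delta_N)=1$.

For a fixed shape, let $r(p)$ be the supremum of the integers $n$ for which some $p(\tau)\to p$ satisfies

$$\|g(\cdot|p,\tau,B)-f(\cdot|p(\tau))\|_1=O(\tau^n),\qquad \tau\downarrow0.$$

We call $r=\min_p r(p)$ the *order* of the family for this shape. Since $EB=0$, we have $r\ge2$. The following lemma, whose proof is standard, relates the order to testing.

**Lemma 2.1.** *Assume* (A1) *and let $\mathcal B=\{B\}$.*

(i) *Outside a closed set of Lebesgue measure zero, $r(p)=r$.*

(ii) *If $r(p_0)=r<\infty$, the detection rate at $p_0$ is $N^{-1/(2r)}$.*

(iii) *If $r=\infty$, then near every $p_0$ all mixtures* (2.1) *with small $\tau$ belong to $\mathcal M_0$.*

The main theorem bounds the order by counting cumulants. In part (ii), a shape with at most $m$ atoms is represented by a vector of $m$ locations and $m-1$ free weights. A typical $\mathcal B$ consists of all shapes whose $m$ weights exceed or equal a fixed positive number.

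**Theorem 2.2.**

(i) *Under* (A1) *and* (A2), *the order for every shape $B$ satisfies*

$$(2.2)\qquad r\le n_{q+1}(B).$$

(ii) *Let $\mathcal B$ be a compact semialgebraic set of shapes with at most $m$ atoms. Then $J=\max_{B\in\mathcal B}n_{q+1}(B)$ is finite. Under* (A1) *and* (A2), *the rate $N^{-1/(2J)}$ is attainable at almost every $p_0$.*

(iii) *For every $q$, every shape $B$ and every $1\le k\le q+1$, some family satisfying* (A1) *and* (A2) *has $r(p)=n_k(B)$ at every $p$. Hence neither* (i) *nor* (ii) *can be improved.*

For two components the cumulants can be counted explicitly.

**Corollary 2.3.** *Consider two-component mixtures from families satisfying* (A1) *and* (A2). *The following statements concern rates at almost every null point.*

(i) *With equal weights, the detection rates that occur are exactly $N^{-1/(4k)}$, $1\le k\le q+1$.*

(ii) *With a known rational weight $w\ne\frac12$, they are exactly $N^{-1/(2k+2)}$, $1\le k\le q+1$.*

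(iii) *With an unknown weight in $[w_0,1-w_0]$, where $0<w_0\le\frac12$, the rate $N^{-1/(4q+4)}$ is always attainable. It is the detection rate for some family.*

At $q=1$, the normal rates $N^{-1/8}$ and $N^{-1/6}$ are therefore the worst possible in (i) and (ii).

The exceptional null set cannot be removed, even when $q=0$. For $k\ge1$ and $|\theta|<1/3$, the densities

$$\frac1{2\pi}\Big(1+\theta\cos z+\sum_{n\ge2k}\theta^n\cos nz\Big)$$

on the circle satisfy (A1) and (A2), and have $r(0)=2k$ for equal weights.

Finally we drop (A2), which fails for every model on a finite sample space.

**Theorem 2.4.** *Consider the equal-weight model* (1.1).

(i) *Under* (A1), *either $r=\infty$ or $r\le\binom{2q+2}{q+1}$.*

(ii) *For $q=1$, a multinomial family with four cells satisfies* (A1) *and has $r(p)=6$ at every $p$.*

(iii) *For every $\epsilon>0$ and all sufficiently large $q$, a multinomial family with $q+3$ cells satisfies* (A1) *and has $r(p)=r$ at every $p$, where $q^{2-\epsilon}\le r<\infty$.*

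Under (A1) alone, with one nuisance parameter and equal weights, the rate at almost every point is thus $N^{-1/4}$, $N^{-1/8}$ or $N^{-1/12}$, or else local detection is impossible. For $q\ge2$ we have not determined the largest finite order without (A2).

## 3. Least favourable families

We shall use the following observation. Suppose that $p(\tau)\to p$ and

$$(3.1)\qquad g(\cdot|p,\tau,B)-f(\cdot|p(\tau))=\tau^nR+O(\tau^{n+1})$$

in $L^1$, where $R$ is not in the span of the first derivatives of $f$ at $p$. Then $r(p)=n$. Indeed, a better approximation $p'(\tau)$ would satisfy $p'(\tau)-p(\tau)=O(\tau^n)$ by nonsingularity. A first-order expansion would then put $R$ in that span.

### 3.1. Compound Poisson families

We prove Theorem 2.2(iii). Choose integers $2\le d_1<\dots<d_q$ with $d_i=n_i(B)$ for $i<k$ and $d_i>n_k(B)$ for $i\ge k$. Let $L=\max(1,d_1,\dots,d_q)$. For $p$ near zero consider the probability generating function

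$$(3.2)\qquad \exp\Big\{\sum_{l=1}^L(t^l-1)+\theta(t-1)+\sum_{i=1}^q\eta_i(t-1)^{d_i}\Big\}.$$

The exponent equals $\sum_l a_l(p)(t^l-1)$, with $a_l$ affine and positive near zero. So (3.2) is the law of $Z=\sum_l lY_l$, for independent Poisson variables $Y_l$ with means $a_l(p)$. The likelihood ratio of $Z$ is a conditional expectation of that of $(Y_1,\dots,Y_L)$, and is therefore analytic in $L^2$.

The derivatives $D_\theta$ and $D_{\eta_i}$ multiply (3.2) by $t-1$ and $(t-1)^{d_i}$. Hence the information is nonsingular and all the $D_\theta^jf$ are linearly independent. This gives (A1) and (A2).

Mixing multiplies (3.2) by

$$\exp\Big\{\sum_n\kappa_n\tau^n(t-1)^n/n!\Big\}.$$

Obtain $p(\tau)$ from $p$ by adding $\kappa_{n_i}\tau^{n_i}/n_i!$ to $\eta_i$ for each $i<k$. Then (3.1) holds with $n=n_k$ and $R=\kappa_nD_\theta^nf/n!$. Since $n_k\notin\{1,d_1,\dots,d_q\}$, we obtain $r(p)=n_k$. ∎

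### 3.2. Multinomial families

For Theorem 2.4(ii), take $(\lambda_1,\lambda_2,\lambda_3)=(1,2,-3)$. For $(\theta,\eta)$ near zero, give cell $i\le3$ the probability $\frac14\exp(\theta\lambda_i+\eta\lambda_i^2)$, and give the remaining mass to a fourth cell. Mixing multiplies the probability of cell $i\le3$ by

$$\cosh(\lambda_i\tau)=\exp\{\lambda_i^2\tau^2/2-\lambda_i^4\tau^4/12+\lambda_i^6\tau^6/45+O(\tau^8)\}.$$

Here

$$\lambda_i^4=7\lambda_i^2-6\lambda_i,\qquad \lambda_i^6=49\lambda_i^2-42\lambda_i-6\lambda_i^3.$$

The vectors $(\lambda_i)$, $(\lambda_i^2)$ and $(\lambda_i^3)$ are linearly independent. A change of $(\theta,\eta)$ therefore absorbs the first two terms but not the third, and (3.1) gives $r(p)=6$.

We prove Theorem 2.4(iii) in four steps. Fix integers $d,j\ge1$.

*Step 1: a function with a zero of high order.* Take positive, rationally independent $\lambda_1,\dots,\lambda_d$ and put $s_i(\tau)=\sinh^2(\lambda_i\tau)$. Distinct monomials in the $s_i$ have distinct exponential growth rates, so they are linearly independent.

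Let $M=\binom{d+2j+1}{2j+1}$. The polynomials in $d$ variables with degree at most $2j+1$ and no constant term form a space of dimension $M-1$. Hence it contains a nonzero $Q(s)=\sum_\alpha Q_\alpha s^\alpha$ for which the coefficients of $\tau^2,\dots,\tau^{2(M-2)}$ in $Q(s(\tau))$ vanish. This even function is not identically zero. Its order of vanishing $r$ at zero satisfies

$$(3.3)\qquad 2(M-1)\le r<\infty.$$

*Step 2: a small algebra that encodes $Q$.* Define a linear functional on $\mathbb R[\gamma_1,\dots,\gamma_d]$ by $\ell(1)=0$ and

$$\ell(\gamma^\alpha)=\frac{(-1)^{|\alpha|-1}\alpha!}{(|\alpha|-1)!}\,Q_\alpha,\qquad\alpha\neq0.$$

Let $\mathcal C$ be the quotient by the ideal $\{h:\ell(hh')=0\text{ for all }h'\}$. The functional $\ell$ descends to $\mathcal C$, the $\gamma_i$ become nilpotent, and the multinomial theorem gives

$$(3.4)\qquad \ell\Big(\log\big(1+\textstyle\sum_i\gamma_is_i\big)\Big)=Q(s).$$

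The dimension of $\mathcal C$ is the rank of the bilinear form $\ell(hh')$. This form vanishes identically on the span of the monomials of degree greater than $j$, a subspace of codimension $\binom{d+j}{j}$. Therefore

$$(3.5)\qquad \dim\mathcal C\le2\binom{d+j}{j}.$$

This is the bound on apolar algebras used by Bernardi and Ranestad [1].

*Step 3: the family.* The nuisance parameters are $a_2,\dots,a_d\in\mathbb R$, elements $b_1,\dots,b_d\in\mathcal C$, and an element $c\in\mathcal C$ near $1$. With $a_1=0$, put

$$x_i=a_i+e^{\lambda_i\theta},\quad y_i=b_i-c\gamma_ie^{-\lambda_i\theta},\quad u=c+\sum_ix_iy_i,\quad v=\ell(\log c).$$

The number of real parameters is $q+1=d+(d+1)\dim\mathcal C$. From $(x,y,u)$ one recovers $\theta$, $a$, $c$ and $b$ analytically, in that order. So the parameters are analytic coordinates on an open piece of the graph

$$(3.6)\qquad v=\ell\Big(\log\big(u-\textstyle\sum_ix_iy_i\big)\Big)$$

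in $\mathbb R^{q+2}$. An injective affine map carries a small piece of this graph into the interior of the probability simplex with $q+3$ cells. The resulting family satisfies (A1). The affine map preserves mixtures and orders, so we may compute in the coordinates $(x,y,u,v)$.

Let bars denote averages over $\theta\pm\tau$. The half-differences of $x_i$ and $y_i$ are $e^{\lambda_i\theta}\sinh(\lambda_i\tau)$ and $c\gamma_ie^{-\lambda_i\theta}\sinh(\lambda_i\tau)$. Their product equals $\overline{x_iy_i}-\bar x_i\bar y_i$. Thus

$$\bar u-\sum_i\bar x_i\bar y_i=c\Big(1+\sum_i\gamma_is_i(\tau)\Big),\qquad \bar v=\ell(\log c).$$

By (3.4) and the commutativity of $\mathcal C$, the vertical distance from the mixture to the graph (3.6) is exactly $|Q(s(\tau))|$. Locally this is comparable to the distance to the graph. Hence $r(p)=r$ at every $p$.

*Step 4: counting.* For fixed $j$, (3.3) and (3.5) give $r\ge c_jd^{2j+1}$ and $q\le C_jd^{j+1}$ with positive constants. Further nuisance parameters can be appended as free coordinates without changing the order. For all large $q$ we therefore obtain

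$$r\ge c_j'\,q^{2-1/(j+1)}.$$

Choosing $j$ with $1/(j+1)<\epsilon$ completes the proof. ∎

## Appendix: Proofs of the remaining results

Throughout, $F(p)=f(\cdot|p)$, $G(p,\tau)=g(\cdot|p,\tau,B)$ and $X=D_\theta$.

### Proof of Lemma 2.1

Fix $p_0$ and let $H$ be the Hilbert space with squared norm $\int h^2/F(p_0)$. Its norm dominates the $L^1$ norm. The first derivatives of $F$ at $p_0$ are linearly independent. We can therefore choose $q+1$ bounded functions such that integration against them defines a linear map $\pi$ for which $\pi F$ is a local analytic diffeomorphism. For $p$ near $p_0$ and small $\tau$, put

$$(\mathrm A.1)\qquad \Phi=(\pi F)^{-1}(\pi G),\qquad \rho=G-F\circ\Phi=\sum_n\tau^n\rho_n(p).$$

These maps are analytic, $\Phi(p,0)=p$ and $\pi\rho=0$.

Call $\tilde\pi$ an *extension* of $\pi$ if it appends finitely many integrals against bounded functions. For $p'$ near $p_0$ we have $|\Phi-p'|\le C|\pi G-\pi F(p')|$. The triangle inequality then gives

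$$(\mathrm A.2)\qquad \|\rho\|_1\le C\|G-F(p')\|_1,\qquad |\tilde\pi\rho|\le C|\tilde\pi G-\tilde\pi F(p')|.$$

Hence $r(p)=\min\{n:\rho_n(p)\ne0\}$. Each set $\{p:r(p)>n\}$ is locally the zero set of an analytic map. By connectedness it is either the whole parameter space or a closed null set. This proves (i). If $r=\infty$, then $\rho\equiv0$, which proves (iii).

Next suppose that some extension satisfies

$$(\mathrm A.3)\qquad |\tilde\pi\rho|\ge c\tau^n$$

for small $\tau\ge0$ and all $p$ near the null point. By (A.2), alternatives with $\tau\ge\delta$ have $\tilde\pi G$ at distance at least $c'\delta^n$ from the null values of $\tilde\pi F$. Reject when the sample mean of the bounded functions is at distance at least $c'\delta^n/2$ from those values. Chebyshev's inequality gives $R_N(\delta)\le C/(N\delta^{2n})$, so $N^{-1/(2n)}$ is attainable. The same argument applies to a set $\mathcal B$ on which (A.3) holds uniformly.

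If $r(p_0)=r$, append one bounded $\psi$ with $\int\psi\rho_r(p_0)\ne0$. Since $\rho_n\equiv0$ for $n<r$, (A.3) holds with $n=r$.

For the lower bound, solve $\Phi(p(\tau),\tau)=p_0$ by the implicit function theorem. The $\chi^2$ divergence of $G(p(\tau),\tau)$ from $F(p_0)$ is $\|\rho(p(\tau),\tau)\|_H^2=O(\tau^{2r})$. At $\tau=cN^{-1/(2r)}$, the divergence between the $N$-fold products is at most $\exp(Cc^{2r})-1$. This tends to zero with $c$, which proves (ii). ∎

### Proof of Theorem 2.2

We use the following case of Gabber's theorem [5].

> Let $A=\bigcup_{d\ge0}A_d$ be a filtered ring whose associated graded ring $\operatorname{gr}A$ is a commutative Noetherian $\mathbb Q$-algebra. For $P\in A_d$ and $P'\in A_{d'}$, define the Poisson bracket of their classes to be the class of $[P,P']$ in degree $d+d'-1$. Then, for every left ideal $I$ of $A$, the radical of $\operatorname{gr}I$ is closed under this bracket.

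The next lemma is the main step. It lets the moments depend on $p$ and on an auxiliary variable $s$, as needed for part (ii).

**Lemma A.1.** *Assume* (A1) *and* (A2), *and let $e,J\ge1$ be integers. Let $\Phi(p,s)$ and $\mu_j(p,s)$, $0\le j\le J$, be analytic near $(p_1,0)$, with $\Phi(p,0)=p$ and $\mu_0=1$. Suppose that, for all $p$ near $p_1$,*

$$(\mathrm A.4)\qquad F(\Phi(p,s))=\sum_{j=0}^Js^{ej}\frac{\mu_j(p,s)}{j!}X^jF(p)+O(s^{eJ+1}).$$

*Define $c_j(p)$ by $\sum_jc_j(p)t^j=\log\sum_{j\le J}\mu_j(p,0)t^j/j!$. Then at most $q$ of the germs $c_2,\dots,c_J$ at $p_1$ are nonzero.*

*Proof.* Let $K$ be the fraction field of the ring of real analytic germs at $p_1$.

*Step 1: differential equations for $F$.* Let $T$ send an analytic function $h$ to the Taylor series in $s$ of $h\circ\Phi$. Then $T=1+\sum_{n\ge1}s^nT_n$ for differential operators $T_n$, and its extension to formal series in $s$ is multiplicative. Write $\log T=\sum_{n\ge1}s^nV_n$.

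The identity $T^k(hh')=(T^kh)(T^kh')$ holds for all integers $k\ge0$. Each of its coefficients in $s$ is polynomial in $k$. Differentiating at $k=0$ shows that each $V_n$ obeys Leibniz's rule, so each $V_n$ is a vector field.

By (A.4), for $1\le n\le eJ$, the coefficient $P_n$ of $s^n$ in

$$(\mathrm A.5)\qquad \exp\Big(\sum_ks^kV_k\Big)-\sum_{j=0}^Js^{ej}\frac{\mu_j(p,s)}{j!}X^j$$

is a differential operator that annihilates $F$.

*Step 2: a filtration.* A *word* is a formal iterated bracket of $X,V_1,\dots,V_{eJ}$. Give words the degrees

$$\deg X=2e,\qquad \deg V_n=2n,\qquad \deg[Y,Y']=\deg Y+\deg Y'-1.$$

All degrees are at least $2$. Let $L_d$ be the $K$-span of the vector fields given by words of degree at most $d$. The formula

$$[aY,bY']=ab[Y,Y']+aY(b)Y'-bY'(a)Y$$

shows that $[L_d,L_{d'}]\subset L_{d+d'-1}$.

Choose words $Y_1,\dots,Y_l$, of degrees $d_1,\dots,d_l$, so that for every $d$ those with $d_i\le d$ form a basis of $L_d$. These are $K$-linearly independent vector fields in $q+1$ variables, so

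$$(\mathrm A.6)\qquad l\le q+1.$$

Let $A$ be the ring of differential operators generated by $K$ and the $Y_i$. Let $A_d$ be the left $K$-span of the ordered monomials $Y_1^{\alpha_1}\cdots Y_l^{\alpha_l}$ with $\sum_i\alpha_id_i\le d$.

Give elements of $K$ degree zero. In a product of such elements and of the $Y_i$, exchanging adjacent factors changes the product only by products of smaller total degree. Induction on the degree shows that the $A_d$ form a ring filtration of $A$ with commutative associated graded ring. The ordered monomials are linearly independent over $K$, because the ordinary principal symbols of the $Y_i$ are independent linear forms. Hence

$$\operatorname{gr}A=K[y_1,\dots,y_l],\qquad \deg y_i=d_i,$$

where $y_i$ is the class of $Y_i$. In particular, Gabber's theorem applies to $A$.

Let $x$ be the class of $X$ in degree $2e$, and $v_n$ the class of $V_n$ in degree $2n$. Each is a $K$-linear combination, possibly zero, of those $y_i$ that have the same degree.

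*Step 3: the cumulants appear.* Let $I$ be the left ideal of operators in $A$ that annihilate $\int\psi F$ for every bounded $\psi$. Then $P_n\in I\cap A_{2n}$. Taking classes in (A.5), we obtain, modulo $\operatorname{gr}I$ and $s^{eJ+1}$,

$$\exp\Big(\sum_ns^nv_n\Big)\equiv\sum_{j=0}^J\frac{\mu_j(p,0)}{j!}(s^ex)^j.$$

The ring is now commutative. Taking logarithms gives, for $n\le eJ$ and modulo $\operatorname{gr}I$,

$$(\mathrm A.7)\qquad v_n\equiv c_jx^j\ \text{ if }n=ej,\qquad v_n\equiv0\ \text{ if }e\nmid n.$$

*Step 4: conclusion.* Suppose that $q+1$ of $c_2,\dots,c_J$ are nonzero. The corresponding $v_{ej}$, together with $x$, are $q+2$ linear forms in the $y_i$ lying in distinct degrees. By (A.6), one of them is zero. Either $x=0$, or (A.7) puts a power of $x$ in $\operatorname{gr}I$. In both cases $x$ belongs to the radical $\mathfrak r$ of $\operatorname{gr}I$. By (A.7), so does every $v_n$ with $n\le eJ$.

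The class of a word $[Y,Y']$ in its assigned degree is the Poisson bracket of the classes of $Y$ and $Y'$. By Gabber's theorem, $\mathfrak r$ contains the class of every word, and in particular every $y_i$. Thus $\operatorname{gr}A/\operatorname{gr}I$ is finite-dimensional over $K$, and so is $A/I$.

It follows that $I$ contains a nonzero operator $\sum_{j\le k}a_jX^j$. The Wronskian in $\theta$ of any $k+1$ functions of the form $\int\psi F$ therefore vanishes near $p_1$. By analyticity it vanishes on all of $\Theta\times\mathcal E$. Analytic functions on an interval with vanishing Wronskian are linearly dependent. So for every $\eta$ the densities $f(\cdot|\theta,\eta)$ span a space of dimension at most $k$, contrary to (A2). ∎

*Proof of part* (i). Put $J=n_{q+1}(B)$. If $r>J$, then (A.1) gives (A.4) with $e=1$, $s=\tau$ and $\mu_j=EB^j$. Here $c_j=\kappa_j/j!$ for $j\le J$, and $q+1$ of these are nonzero. This contradicts Lemma A.1.

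*Proof of part* (ii). A nonzero cumulant stays nonzero under small changes of the shape. So $n_{q+1}$ is upper semicontinuous, and $J$ is finite.

We use two facts about semianalytic sets (Łojasiewicz [12]). Such a set is a countable union of analytic manifolds. Also, every point of its closure is the value at $s=0$ of an analytic arc that lies in the set for small $s>0$.

Let $\beta$ be the vector representing a shape. The maps $\Phi$ and $\rho$ are jointly analytic in $(p,\tau,\beta)$. It suffices to work in one neighbourhood on which (A.1) and (A.2) hold. Call $p_1$ *bad* if no extension satisfies (A.3) near $p_1$ with $n=J$, uniformly over $\mathcal B$. We must show that the bad points form a null set.

Let $p_1$ be bad. By compactness, there is $\beta_1\in\mathcal B$ such that the inequality fails near $(p_1,0,\beta_1)$ for every extension and every $c>0$. The ring of analytic germs at this point is Noetherian. We can therefore choose $\tilde\pi$ so that the components of $\tilde\pi\rho$ generate the ideal generated by all $\int\psi\rho$ with $\psi$ bounded.

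The point $(p_1,0,\beta_1,0)$ lies in the closure of the semianalytic set

$$\{(p,\tau,\beta,t):\ \tau>0,\ \beta\in\mathcal B,\ |\tilde\pi\rho|^2<t\tau^{2J}\}.$$

Take an analytic arc entering this set, and reparametrize it so that $\tau=s^e$. Along the arc, $\tilde\pi\rho=o(s^{eJ})$. The same then holds for every $\int\psi\rho$. Comparing Taylor coefficients gives

$$(\mathrm A.8)\qquad \rho(p(s),s^e,\beta(s))=O(s^{eJ+1}),\qquad \beta(0)\in\mathcal B,$$

with $p(0)=p_1$. This remains true when $p(s)$ and $\beta(s)$ are truncated at degree $eJ$.

For each $e$, the coefficient vectors of the truncated arcs satisfying (A.8) form a semianalytic set. Indeed, apart from $\beta(0)\in\mathcal B$, the condition is the vanishing of the squared $H$-norms of finitely many Taylor coefficients.

Suppose the bad points do not form a null set. Then, for some $e$, an analytic manifold of such arcs has non-null image under the map sending an arc to $p(0)$. By Sard's theorem this map is a submersion somewhere, so it has a local analytic section. We obtain arcs $(p(u,s),\beta(u,s))$ satisfying (A.8), analytic in $u$ on an open set, with $p(u,0)=u$.

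Invert $p=p(u,s)$ as $u=u(p,s)$, and put $\beta^*(p,s)=\beta(u(p,s),s)$. Then

$$\rho(p,s^e,\beta^*(p,s))=O(s^{eJ+1})$$

for all $p$ in an open set. This is (A.4) for the map $\Phi(p,s^e,\beta^*(p,s))$, with $\mu_j(p,s)$ the $j$th moment of $\beta^*(p,s)$. Since $\beta^*(p,0)\in\mathcal B$, at least $q+1$ of $c_2(p),\dots,c_J(p)$ are nonzero. This contradicts Lemma A.1.

Part (iii) was proved in Section 3.1. ∎

### Proof of Corollary 2.3

The cumulants $k_n(w)$ of a Bernoulli variable satisfy $k_2=w(1-w)$ and $k_{n+1}=w(1-w)k_n'$. By Rolle's theorem and induction, $k_n$ is a polynomial of degree $n$ with $n$ simple zeros in $[0,1]$. Hence $k_n$ and $k_{n+1}$ have no common zero in $(0,1)$, and $n_i(B)\le2i$ for every two-point shape.

For $w=\frac12$ the odd cumulants of $B$ vanish, so $n_i(B)=2i$. The order is even because $\rho$ is even in $\tau$. Theorem 2.2 and Lemma 2.1 now give (i) and (iii).

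For (ii), use the classical formula

$$k_n(w)=w(1-w)^{n-1}E_{n-1}\big(-w/(1-w)\big),\qquad n\ge2,$$

where $E_1=1$, $E_2=1+t$, $E_3=1+4t+t^2,\dots$ are the Eulerian polynomials. They have integer coefficients, with leading and constant coefficients equal to one. Their only possible negative rational root is $-1$, which corresponds to $w=\frac12$. For every other rational weight, $n_i(B)=i+1$, and (ii) follows. ∎

### Proof of Theorem 2.4(i)

Suppose $r<\infty$ and choose $p_0=(\theta_0,\eta_0)$ with $r(p_0)=r$. Extend $\pi$ by one function so that $\tilde\pi\rho_r(p_0)\ne0$. Put $\tilde F=\tilde\pi F$ and $\tilde G=\tilde\pi G$, both with values in $\mathbb R^{q+2}$. Let $\Omega$ be the Jacobian determinant of $(p,\tau)\mapsto\tilde G(p,\tau)$.

In the coordinates $(u,\tau)=(\Phi(p,\tau),\tau)$,

$$\tilde G=\tilde F(u)+\tau^r\tilde\pi\rho_r(u)+O(\tau^{r+1}).$$

Since $\pi\rho_r=0$ and $\pi F$ is a local diffeomorphism, $\tilde\pi\rho_r(p_0)$ is not in the span of the first derivatives of $\tilde F$. Therefore

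$$(\mathrm A.9)\qquad \Omega=\tau^{r-1}\omega(p,\tau),$$

with $\omega$ analytic and $\omega(p_0,0)\ne0$.

Now fix $\eta=\eta_0$ and use the variables $\theta_1=\theta+\tau$ and $\theta_2=\theta-\tau$. With subscripts on $\tilde F$ denoting derivatives, $\Omega$ is a nonzero constant times

$$\det\Big(\tilde F_\theta(\theta_1),\ \tilde F_\theta(\theta_2),\ \big(\tilde F_{\eta_i}(\theta_1)+\tilde F_{\eta_i}(\theta_2)\big)_{i\le q}\Big).$$

Expand the last $q$ columns by linearity, and apply Laplace's expansion along the columns that depend on $\theta_1$. This writes $\Omega$ as a sum of

$$S=\sum_{i=0}^q\binom qi\binom{q+2}{i+1}=\binom{2q+2}{q+1}$$

products of a function of $\theta_1$ and a function of $\theta_2$. Consequently the $r\times r$ matrix

$$\big(D_{\theta_1}^iD_{\theta_2}^j\Omega(\theta_0,\theta_0)\big)_{0\le i,j\le r-1}$$

has rank at most $S$. By (A.9), its entries vanish for $i+j<r-1$ and are nonzero for $i+j=r-1$. The matrix is thus nonsingular, and $r\le S$. ∎
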